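\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ldeg}{\mathrm{ldeg}}
\newcommand{\tv}{\mathrm{TV}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\one}{\mathbf{1}}

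\title{Beyond Polynomial Regression:\\
Optimal Agnostic Learning of Gaussian Multi-Index Models\\ under the Square Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize the complexity of agnostic regression with bounded labels under the
Gaussian distribution on $\R^n$, for concepts that depend on a fixed number of unknown
directions. The governing parameter is a new one, the \emph{local degree} $d$ of the
concept. Under a mild regularity condition, a single algorithm reaches square loss
$\opt+\eps$ in time $n^{O(d)}\poly(1/\eps)$ without knowing the concept class. Up to
constant factors in the label range and the accuracy, every Statistical Query (SQ)
algorithm needs complexity $n^{\Omega(d)}$.

The degree needed by polynomial regression tends to infinity as $\eps\to0$ for every
non-polynomial concept. We prove that the local degree often stays bounded. As a result,
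loss $\opt+\eps$, with no approximation factor, is attainable in time polynomial in both
$n$ and $1/\eps$ for non-degenerate ReLU networks of any fixed size and depth. The same
holds for non-degenerate Boolean concepts of bounded surface area, such as intersections
of a fixed number of halfspaces. The exponent of $n$ is SQ-optimal in both cases, up to
a factor that depends only on the number of directions.
\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

An agnostic learner must predict almost as well as the best concept in a given class,
however the labels were produced. When the examples are Gaussian, the standard method is
to fit a low-degree polynomial~\cite{KKMS08}. Diakonikolas, Kane, Pittas and
Zarifis~\cite{DKPZ21} proved that, for Boolean concepts under the 0-1 loss, no SQ
algorithm does substantially better. The complexity of that problem is $n^{\Theta(d)}$,
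where $d$ is the degree needed to approximate the concepts in $L^1$.

For the square loss, \cite{DKPZ21} gave lower bounds but no characterization for general
SQ algorithms. This is the setting of the present paper.

\begin{definition}[Agnostic Regression with Gaussian Marginals]
Let $\cC$ be a class of real functions on $\R^n$. The learner receives i.i.d.\ examples
$(x,y)$, where $x\sim\N_n$ is standard Gaussian and $y\in[-B,B]$ is otherwise arbitrary.
Write $\cL(h)=\E[(h(x)-y)^2]$ and $\opt=\inf_{f\in\cC}\cL(f)$. The learner must output a
hypothesis $h$, not necessarily in $\cC$, with $\cL(h)\le\opt+\eps$. We call $B$ the
\emph{label range}.
\end{definition}

We consider the same concepts as \cite{DKPZ21}. An \emph{$m$-index function} is a
function $f(x)=g(Ux)$, where $U\in\R^{m\times n}$ has orthonormal rows and
$g\in L^2(\N_m)$ is called the \emph{link}. For a family $\cF$ of links, $\cC(\cF)$ is the
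class of all $m$-index functions with link in $\cF$. Neural networks with $m$ units in the
first layer and functions of $m$ halfspaces are examples.

Polynomial regression learns such classes in time $n^{\poly(1/\eps)}$. Lower bounds of the
same form~\cite{DKZ20,GGK20,DKPZ21,DKR23} have generally been read as ruling out
$\opt+\eps$ in polynomial time. Work on fast algorithms has therefore aimed at
$C\cdot\opt+\eps$ with $C>1$; see, e.g.,~\cite{DGKKS20,DKTZ22,GV25,LWY27}. However, the
real-valued hard instances of~\cite{DKPZ21} have labels of size about $1/\eps$, and in
those of~\cite{DKZ20,DKR23} the norm of the best concept shrinks with $\eps$. Neither
kind of instance applies to a fixed link with a fixed label range. We ask:
\begin{center}
\emph{What determines the complexity of agnostic regression under Gaussian marginals,\\
and when is loss $\opt+\eps$ attainable in polynomial time?}
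\end{center}

\subsection{Our Contributions}

\paragraph{The Local Degree}
Suppose that the learner has found a subspace $V$. Let $x_V$ be the projection of $x$ on
$V$. The part of $f$ that $V$ does not explain has size
\[
\sigma(f|V)=\big\|f-\E[f\mid x_V]\big\|_2\;.
\]
Let $\cP_d(V)$ be the space of polynomials of degree at most $d$ in $x_{V^\perp}$ whose
coefficients are arbitrary integrable functions of $x_V$, and let
\[
e_d(f|V)=\inf_{p\in\cP_d(V)}\|f-p\|_1\;.
\]
For $V=\{0\}$ this is the usual $L^1$ approximation error, which we denote by $e_d(f)$.

\begin{definition}[Local Degree]\label{def:ldeg}
Let $g$ be a link on $\R^m$ and let $f(x)=g(Ux)$ on $\R^n$, with $n\ge2m$. The
\emph{local degree} $\ldeg(g;B,\eps)$ is the least $d\ge0$ such that
\begin{equation}\label{eq:ldeg}
B\cdot e_d(f|V)\;\le\;\sigma(f|V)^2+\eps
\qquad\text{for every subspace $V$ with $\dim V\le m$.}
\end{equation}
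\end{definition}

This number does not depend on $U$ or $n$. Indeed, the Gaussian is rotation invariant, and
an approximator can be averaged over the directions orthogonal to $V$ and to the rows of
$U$. Without the term $\sigma(f|V)^2$, the definition would give the $L^1$ degree at
accuracy $\eps/B$. In particular, the local degree is finite when $\eps>0$.

Let $\deg_2(g,\xi)$ be the least $D\ge1$ such that $g$ is within $L^2$ distance $\xi$ of a
polynomial of degree at most $D$. It is $\poly(1/\xi)$ for Lipschitz links and for Boolean
links of bounded Gaussian surface area~\cite{KOS08}. Least-squares polynomial regression
takes time $n^{O(D)}$. Our algorithm takes time polynomial in $D$.

\begin{theorem}[Generic Algorithm]\label{thm:alg}
For every $m$ there are a constant $C_m$ and an algorithm with the following guarantee.
Given $n\ge2m$, $d\ge0$, $D,B\ge1$ and $\eps\in(0,1)$, it runs in time
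\[
T=n^{O(d+1)}\,(2BD/\eps)^{C_m}
\]
and outputs a hypothesis $h$. With probability at least $0.99$, we have
$\cL(h)\le\cL(f)+\eps$ simultaneously for all $m$-index functions $f$ whose link $g$
satisfies
\[
\ldeg(g;8B,\eps)\le d\qquad\text{and}\qquad\deg_2\big(g,\eps/(100B)\big)\le D\;.
\]
The constant in $O(d+1)$ is absolute. The algorithm can be implemented with $T$
statistical queries of tolerance $1/T$.
\end{theorem}

\begin{theorem}[Generic SQ Lower Bound]\label{thm:sq}
Let $g:\R^m\to[-1,1]$, $B\ge2$ and $d=\ldeg(g;B,2\eps)\ge1$. Let $n$ be sufficiently
large, with $m,d\le n^{1/3}$ and $\eps\ge B^2n^{-1/4}$. Suppose that an SQ algorithm
learns $\cC(\{g\})$ to loss $\opt+\eps$, for label range $B$, with probability at least
$2/3$. Then it uses a query of tolerance less than $\sqrt2\,n^{-d/8}$ or makes
$2^{\Omega(\sqrt n)}$ queries.
\end{theorem}

The two theorems match up to a factor $8$ in the label range and a factor $2$ in the
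accuracy. Applying Theorem~\ref{thm:sq} with $g$ and $\eps$ fixed and $n\to\infty$ gives
an exact criterion for polynomial complexity.

\begin{corollary}\label{cor:iff}
Let $\cF$ be a family of links $\R^m\to[-1,1]$ with
$\sup_{g\in\cF}\deg_2(g,\xi)\le\poly(1/\xi)$. The following are equivalent.
\begin{enumerate}[nosep]
\item For every fixed $B$, we have $\sup_{g\in\cF,\,\eps>0}\ldeg(g;B,\eps)<\infty$.
\item For every fixed $B$, an SQ algorithm learns $\cC(\cF)$ with query count and inverse
tolerance $\poly(n,1/\eps)$.
\item The previous item holds with running time $\poly(n,1/\eps)$ as well.
\end{enumerate}
\end{corollary}

\paragraph{Applications of Theorems~\ref{thm:alg} and~\ref{thm:sq}}
The first condition of Corollary~\ref{cor:iff} holds for many of the standard concept
classes. To state this we need two properties of a link.

\begin{definition}
A link $g$ is \emph{$\lambda$-non-degenerate} if $\sigma(g|W)^2\ge\lambda$ for every
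$(m-1)$-dimensional subspace $W\subseteq\R^m$. For $r\in\{1,2\}$, we write
$\tv_r(g)\le K$ if $g$ is an $L^1$ limit of smooth functions $g_j$, with derivatives of
polynomial growth, that satisfy $\E\|\nabla^rg_j\|\le K$.
\end{definition}

Non-degeneracy says that $g$ is not close to a function of fewer variables. For $m=1$ it is
a lower bound on the variance. For Boolean $g$, $\tv_1$ is twice the Gaussian surface area.
It is finite for functions of finitely many halfspaces, for convex sets and for polynomial
threshold functions on $\R^m$. The quantity $\tv_2$ is finite for every ReLU network, whose
Hessian is a measure with bounded density on finitely many hyperplanes. It is also finite
for every sigmoid network.

\begin{theorem}[Structural Result]\label{thm:struct}
Let $g$ be a $\lambda$-non-degenerate link on $\R^m$. For all $B>0$ and $\eps\ge0$:
\begin{enumerate}[nosep,label=(\alph*)]
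\item If $\tv_2(g)\le K$, then $\ldeg(g;B,\eps)\le C_m(1+BK/\lambda)$.
\item If $g$ is $\{\pm1\}$-valued and $\tv_1(g)\le K$, then
$\ldeg(g;B,\eps)\le C_m(1+BK/\lambda)^2$.
\end{enumerate}
Whenever $B\ge64$, $K\ge2$ and $\eps\le\lambda\le1/8$, each bound is attained up to an
absolute constant by some link $g:\R\to[-1,1]$.
\end{theorem}

Neither upper bound depends on $\eps$. This gives our main application.

\begin{corollary}[$\opt+\eps$ in Polynomial Time]\label{cor:poly}
Fix $m,B,K,L$ and $\lambda>0$. Let $\cF$ consist of all $\lambda$-non-degenerate links on
$\R^m$ that are either $L$-Lipschitz with $\tv_2\le K$, or Boolean with $\tv_1\le K$. Then
$\cC(\cF)$ can be learned to square loss $\opt+\eps$ in time $\poly(n,1/\eps)$.

The same holds for $\cC(\{g\})$, where $g$ is any one link that is Lipschitz with finite
$\tv_2$, or Boolean with finite $\tv_1$.
\end{corollary}

Table~\ref{tab} lists our explicit bounds. In its first two rows, the constant $\lambda$
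takes the place of $\eps$ in the exponent.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lcc}
\hline\hline
\textbf{Links} & $L^1$ degree at accuracy $\eps/B$ & Local degree\\
\hline\hline
$\lambda$-non-degenerate, $\tv_2\le K$ & $O(BK/\eps)$ &
$\Theta(BK/\lambda)$ (Thm.~\ref{thm:struct})\\
$\lambda$-non-degenerate Boolean, $\tv_1\le K$ & $O(B^2K^2/\eps^2)$ &
$\Theta(B^2K^2/\lambda^2)$ (Thm.~\ref{thm:struct})\\
Halfspaces with arbitrary bias & $O(B^2/\eps^2)$ &
$\Theta(B^2\log(1/\eps))$ (Prop.~\ref{prop:ltf})\\
\hline
\end{tabular}
\caption{Worst-case degrees for fixed $m$ and small $\eps$; the lower bounds use $m=1$.
The last column gives the exponent of $n$ in both the algorithm and the SQ lower bound.}
\label{tab}
\end{table}

Corollary~\ref{cor:poly} requires an improper hypothesis. With Boolean concepts and labels,
a proper learner for the square loss also minimizes the 0-1 loss. That task has SQ
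complexity $n^{\Omega(1/\eps^2)}$ already for $g=\sign$~\cite{DKPZ21}. The assumptions on
the link cannot simply be dropped either. Proposition~\ref{prop:hard} shows that the local
degree is unbounded for any non-polynomial link that may be scaled down freely, and also
for one fixed link with a square-root cusp.

\subsection{Overview of Techniques}

\paragraph{The Algorithm}
For any two functions $h$ and $f$,
\begin{equation}\label{eq:offset}
\cL(h)-\cL(f)=2\,\E[(y-h)(f-h)]-\|f-h\|_2^2\;.
\end{equation}
Suppose that $|h|\le B$ and that the residual $y-h$ is orthogonal to $h$ and to
$\cP_d(V)$. Then the first term is at most $4B\,e_d(f|V)$. Suppose also that
$\sigma(f|V)^2\le2\|f-h\|_2^2$. Then~\eqref{eq:ldeg}, with $8B$ in place of $B$, shows that
the second term cancels the first up to $\eps$. So a concept far from $h$ needs only a
crude approximation, while a concept close to $h$ needs an accurate subspace.

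The subspace therefore has to be accurate relative to $\|f-h\|_2$, which may be far smaller
than the noise in the labels. For this reason we extract subspaces from the hypothesis $h$.
We can evaluate $h$ at any point, so its Hermite components of very high degree are
accessible at polynomial cost. From them we build a polynomial-size list that contains a
good subspace for every $m$-index function at once. The list depends on $h$, and $h$ has to
be fitted using the list. A boosting argument finds an $h$ for which the two are
consistent.

\paragraph{The Lower Bound}
If~\eqref{eq:ldeg} fails for some $V$, we reveal $V$ and $f_0=\E[f\mid x_V]$ to the learner.
The label is $f_0\pm B/2$, with a sign whose bias is the dual witness for $e_d(f|V)$. After
a random rotation of $V^\perp$, the sign looks unbiased to statistical queries, so the
learner cannot improve on $f_0$. The concept $f$ improves on $f_0$ by exactly
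$B\,e_d(f|V)-\sigma(f|V)^2$.

\paragraph{Bounds on the Local Degree}
Let $\theta$ be the angle between $V$ and the relevant subspace of $f$. For a
non-degenerate ReLU network, $e_d(f|V)=O(\theta^2/d)$ and
$\sigma(f|V)^2=\Omega(\theta^2)$. For a non-degenerate Boolean link,
$e_d(f|V)=O(\theta/\sqrt d)$ and $\sigma(f|V)^2=\Omega(\theta)$. In each case the powers of
$\theta$ agree, so one degree works for all angles.

\subsection{Comparison to Prior Work}

Deriving SQ lower bounds from $L^1$ duality is due to~\cite{DFTWW15} on the hypercube and
to~\cite{DKPZ21} in Gaussian space. Theorem~\ref{thm:sq} combines their method with
conditioning on a known subspace, an idea of~\cite{DIKZ25,DIKR25}. For real-valued
$m$-index models, \cite{DIKR25} gives an algorithm with complexity
$n^{O(d)}2^{\poly(m/\eps)}$, provided that every admissible noisy labeling has a
distinguishing conditional moment of degree at most $d$. It also gives an SQ lower bound
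when such moments vanish. In comparison, our criterion involves only the concept, our
running time is polynomial in $1/\eps$, and we show that the exponent can be independent
of $\eps$.

The closest algorithmic work is that of Liu, Wang and Yan~\cite{LWY27}. For fixed $\eta>0$,
they learn ReLU networks of a fixed architecture to loss $(1+\eta)\opt+\eps$ in polynomial
time. Their learner is proper, allows unbounded labels and needs no non-degeneracy, but its
exponent depends on $\eta$. Our list decoder adapts two of their ideas: a degree-normalized
gradient matrix of bounded trace, and a search tree of logarithmic depth that shrinks an
error ellipsoid. They apply these to constant-degree moments of the data. We apply them to
all degrees of the hypothesis. For Boolean multi-index models under the 0-1 loss,
\cite{DKM26,DIKM26} obtain error $(1+\eta)\opt+\eps$ with quasi-polynomial dependence on
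$1/\eps$.

Some other ingredients are also known. Smoothed gradients were estimated from queries
in~\cite{DKKTZ24}. Localization was combined with polynomial regression, to obtain
approximation schemes, in~\cite{Dan15,DGKKS20}. Lemma~\ref{lem:boost} is the usual potential
argument for multiaccuracy~\cite{TTV09,HKRR18}. The negative term in~\eqref{eq:offset} is
the offset that yields fast statistical rates for improper learning~\cite{LRS15}; here it
reduces the running time.

\subsection{Preliminaries}

\paragraph{Notation}
Norms $\|\cdot\|_p$ and inner products of functions are taken under the Gaussian measure.
We write $\|\cdot\|$ for the Euclidean and operator norms, $P_V$ for the projection on $V$,
and $\phi$ for the density of $\N_1$. The $H_J$ are the orthonormal Hermite polynomials, and
$\hat g(J)=\langle g,H_J\rangle$. The symbol $C_m$ denotes a constant that depends only on
$m$ and may change between occurrences. Running times count real arithmetic operations.

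A \emph{statistical query} of tolerance $\tau$ is a function $q(x,y)\in[-1,1]$. The oracle
may answer it with any number within $\tau$ of $\E[q(x,y)]$.

\begin{fact}[see~\cite{OD14}]\label{fact:basic}
If $p$ is a polynomial of degree at most $d$, then $\|p\|_2\le3^d\|p\|_1$ and
$\E\|\nabla p\|^2\le d\|p\|_2^2$. For every subspace $V$, we have
$\sigma(p|V)^2\le\E\|P_{V^\perp}\nabla p\|^2$.
\end{fact}

\section{The Algorithm: Proof of Theorem~\ref{thm:alg}}

The main ingredient is the following procedure, which uses no labeled examples.

\begin{proposition}[List Decoding of Subspaces]\label{prop:list}
There is an algorithm that is given $m$, $D,B\ge1$, $\xi,\delta\in(0,1/2)$ and evaluation
access to $h:\R^n\to[-B,B]$. It uses $\poly(n)(BD/\xi)^{C_m}\log(1/\delta)$ operations and
evaluations, and outputs a list of subspaces of dimension at most $m$. With probability at
least $1-\delta$ the following holds. For every $m$-index polynomial $f$ of degree at most
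$D$ with $\|f\|_2\le2B$, some $V$ in the list satisfies
\begin{equation}\label{eq:good}
\sigma(f|V)\le\tfrac43\|f-h\|_2+\xi\;.
\end{equation}
\end{proposition}

We prove it in Section~\ref{ssec:list}, after deriving Theorem~\ref{thm:alg} from it.

\subsection{From Subspaces to a Hypothesis}

We first replace $\cP_d(V)$ by a finite set of features. For an integer $k\ge2$, split $\R$
into $k^3$ intervals of equal Gaussian mass. In an orthonormal basis of $V$, products of
these intervals split $V$ into at most $k^{3m}$ cells of equal mass. Let
\[
\Phi_k(V)=\big\{\one[x_V\in c]\,H_J(x_{V^\perp})\;:\;c\text{ a cell},\ |J|\le d\big\}\;.
\]
This set has at most $k^{3m}(n+1)^d$ elements, each of $L^2$ norm at most $1$.

\begin{lemma}\label{lem:cells}
Let $B,D\ge1$, $\xi\in(0,1)$, $\dim V\le m$ and $k=\lceil10mB\sqrt D/\xi\rceil$. Suppose that
$\|f\|_2\le2B$ and that the degree-$D$ Hermite truncation $\bar f$ of $f$ satisfies
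$\|f-\bar f\|_2\le\xi$. Then some linear combination $q$ of $\Phi_k(V)$ satisfies
$\|f-q\|_1\le e_d(f|V)+4\xi$, and the absolute values of its coefficients sum to at most
\[
A=5B\,k^{3m}\,3^d(n+1)^{d/2}\;.
\]
\end{lemma}

\begin{proof}
Let $Q_i$ average a function over the interval that contains the $i$-th coordinate of
$x_V$, and let $Q=\prod_iQ_i$. These operators are contractions of $L^1$. Put
$\Gamma=2B\sqrt D$. It bounds both $\|\bar f\|_2$ and $\|\partial_i\bar f\|_2$.

We bound $\|\bar f-Q_i\bar f\|_1$. The $k$ leftmost and $k$ rightmost intervals have total
mass $2/k^2$. By Cauchy--Schwarz they contribute at most $2\sqrt2\,\Gamma/k$. On each other
interval $I$ we have $\phi\ge\sqrt{2/\pi}\,k^{-2}$, because $\phi$ is a concave function of
the Gaussian quantile. On $I$, a univariate function $G$ differs from its average by at
most $\int_I|G'|$. Since $I$ has mass $k^{-3}$, these intervals together contribute at most
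$\sqrt{\pi/2}\,\|\partial_i\bar f\|_1/k$. Hence $\|\bar f-Q_i\bar f\|_1\le5\Gamma/k$.
Telescoping over $i$ gives $\|\bar f-Q\bar f\|_1\le\xi$, and so $\|f-Qf\|_1\le3\xi$.

Choose $p\in\cP_d(V)$ with $\|f-p\|_1\le e_d(f|V)+\xi$ and let $q=Qp$. Then
\[
\|f-q\|_1\le\|f-Qf\|_1+\|Q(f-p)\|_1\le e_d(f|V)+4\xi\;.
\]
On each cell $c$, the function $q$ is a polynomial $q_c(x_{V^\perp})$ of degree at most $d$.
We have $\|q\|_1\le\|p\|_1\le2\|f\|_1+\xi\le5B$, so $\sum_c\|q_c\|_1\le5Bk^{3m}$. By
Cauchy--Schwarz and Fact~\ref{fact:basic}, the Hermite coefficients of $q_c$ have absolute
sum at most $(n+1)^{d/2}3^d\|q_c\|_1$.
\end{proof}

The next lemma makes the residual nearly orthogonal to a set of features, even when that
set depends on the hypothesis.

\begin{lemma}\label{lem:boost}
Let $\tau\in(0,1)$. Suppose that a procedure, given $h:\R^n\to[-B,B]$, returns a finite set
$\Phi(h)$ of functions of $L^2$ norm at most $1$. With at most $4B^2/\tau^2+1$ calls to it,
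we can find $h:\R^n\to[-B,B]$ such that $\cL(h)\le B^2$ and
\[
|\E[(y-h)\varphi]|\le\tau\qquad\text{for all }\varphi\in\Phi(h)\;,
\]
where $\Phi(h)$ is the result of the last call. Each returned function costs one statistical
query of tolerance $\tau^2/(256B^2)$.
\end{lemma}

\begin{proof}
Start with $h=0$. In each round, compute $\Phi(h)$ and estimate every
$c_\varphi=\E[(y-h)\varphi]$ to within $\tau/4$. To do so, clip $\varphi$ at $\pm M$, where
$M=16B/\tau$. This changes $c_\varphi$ by at most $2B\,\E[\varphi^2]/M\le\tau/8$. The clipped
integrand is bounded by $2BM$, so one query of the stated tolerance determines its mean to
within $\tau/8$.

If all estimates are at most $3\tau/4$ in absolute value, stop. Otherwise we know some
$\varphi$ with $|c_\varphi|>\tau/2$, and we know the sign $s$ of $c_\varphi$. Replace $h$ by
$h+s\tau\varphi/2$, clipped to $[-B,B]$. Clipping cannot increase the loss, so the loss drops
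by at least $\tau|c_\varphi|-\tau^2/4\ge\tau^2/4$. The loss starts at $\cL(0)\le B^2$ and
stays nonnegative.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Let $\xi=\eps/(100B)$, take $k$ and $A$ from Lemma~\ref{lem:cells}, and let
$\tau=\eps/(8(A+B))$. Given $h$, run Proposition~\ref{prop:list} on $h$. Let $\Phi(h)$
consist of $h/B$ and the sets $\Phi_k(V)$ for all $V$ in the resulting list. The algorithm
outputs the hypothesis $h$ of Lemma~\ref{lem:boost}.

Every intermediate hypothesis can be evaluated by replaying the updates. The number of
rounds, the number of features and the inverse tolerance are all
$n^{O(d+1)}(2BD/\eps)^{C_m}$. Hence so is the running time, including the simulation of
queries from samples. We choose $\delta$ and the sample sizes so that all calls and all
estimates succeed with probability at least $0.99$. Assume that they do.

Let $f$ be as in the theorem. If $\|f\|_2>2B$, then $\cL(f)>B^2\ge\cL(h)$ and we are done.
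Otherwise, the degree-$D$ truncation $\bar f$ of $f$ is an $m$-index polynomial with
$\|\bar f\|_2\le2B$ and $\|f-\bar f\|_2\le\xi$. The last list contains a subspace $V$ that
satisfies~\eqref{eq:good} for $\bar f$. Thus $\sigma(f|V)\le\frac43\|f-h\|_2+4\xi$, and so
$\sigma(f|V)^2\le2\|f-h\|_2^2+144\xi^2$. Since $\ldeg(g;8B,\eps)\le d$, we get
\begin{equation}\label{eq:key}
4B\,e_d(f|V)\le\tfrac12\big(\sigma(f|V)^2+\eps\big)\le\|f-h\|_2^2+72\xi^2+\eps/2\;.
\end{equation}
Let $q$ be given by Lemma~\ref{lem:cells}. Write $f-h=(f-q)+q-h$ in~\eqref{eq:offset} and use
$|y-h|\le2B$. Together with~\eqref{eq:key}, this gives
\begin{align*}
\cL(h)-\cL(f)&\le4B\big(e_d(f|V)+4\xi\big)+2\tau(A+B)-\|f-h\|_2^2\\
&\le\eps/2+72\xi^2+16B\xi+\eps/4\le\eps\;.\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Proposition~\ref{prop:list}}\label{ssec:list}

Set $\alpha=\xi/(20BD)$ and $\zeta=\xi/(20B\sqrt D)$. We first attach a short list of
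directions to each subspace. We then search a tree built from these directions, following
the scheme of~\cite{LWY27}.

\paragraph{Candidate Directions}
Fix $V$ and write $x=(u,z)$ with $u=x_V$ and $z=x_{V^\perp}$. Decompose $\varphi\in L^2$ as
$\sum_{j\ge0}\varphi_j$, where $\varphi_j$ has Hermite degree exactly $j$ in $z$. Define
\[
T\varphi=\sum_{j\ge0}(1-\alpha)^{j/2}\varphi_j\;,\qquad
\cR\varphi=\sum_{j\ge1}j^{-1/2}\,\nabla_z\varphi_j\;.
\]
The vector fields $\nabla_z\varphi_j$ are orthogonal and
$\E\|\nabla_z\varphi_j\|^2=j\|\varphi_j\|_2^2$. Therefore
$\|\cR\varphi\|_2=\sigma(\varphi|V)\le\|\varphi\|_2$. Consider the following matrix on
$V^\perp$:
\[
M_V=\E\big[(\cR Th)(\cR Th)^\top\big]
=\sum_{j\ge1}\frac{(1-\alpha)^j}{j}\,\E\big[\nabla_zh_j\,\nabla_zh_j^\top\big]\;.
\]
This matrix can be estimated from evaluations of $h$. Let $z',z''$ be independent copies of
$z$. Gaussian integration by parts gives
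\[
\E_{z'}\big[h(u,\sqrt\rho\,z+\sqrt{1-\rho}\,z')\,z'\big]
=\sqrt{1-\rho}\,\sum_{j\ge1}\rho^{(j-1)/2}\,\nabla_zh_j(u,z)\;,
\]
and hence
\[
M_V=\int_0^{1-\alpha}\E\Big[h(u,\sqrt\rho\,z+\sqrt{1-\rho}\,z')\,
h(u,\sqrt\rho\,z+\sqrt{1-\rho}\,z'')\,z'(z'')^\top\Big]\frac{\mathrm d\rho}{1-\rho}\;.
\]
So each entry of $M_V$ has an unbiased estimator of variance at most $B^4/\alpha^2$. We
average $\poly(nBD/\xi)\log(1/\delta')$ copies and project on the positive semidefinite cone.
With probability $1-\delta'$, the result $\widehat M_V$ is within $\xi^2/1000$ of $M_V$ in
trace norm. In that case we call it \emph{accurate}.

The \emph{candidates} for $V$ are an orthonormal basis of $V$ together with the top $6m$ unit
eigenvectors of $\widehat M_V$ (all of them, if there are fewer).

\begin{lemma}\label{lem:dir}
Let $f(x)=g(Ux)$ be as in Proposition~\ref{prop:list}. Suppose that $\dim V\le m$, that $V$
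violates~\eqref{eq:good}, and that $\widehat M_V$ is accurate. Let $Y$ be a subspace of
dimension at most $m$ such that every unit vector in the row space of $U$ is within distance
$\zeta$ of $V+Y$. Then some candidate $w$ for $V$ has $\|P_Yw\|^2\ge1/(8m)$.
\end{lemma}

\begin{proof}
Let $S=P_{V^\perp}Y$ and $f'=\E[f\mid x_{V+Y}]$. By Fact~\ref{fact:basic},
$\|f-f'\|_2\le2B\sqrt D\,\zeta=\xi/10$. Also $\|f-Tf\|_2\le2BD\alpha=\xi/10$. The function
$f'$ depends only on $x_V$ and $x_S$, so the field $X=\cR Tf'$ takes values in $S$. Let
$W=\cR Th$. Since~\eqref{eq:good} fails,
\[
\|X\|_2\ge\sigma(f|V)-\frac\xi5>\frac43\|f-h\|_2+\frac{4\xi}5\;,\qquad
\|W-X\|_2\le\|f-h\|_2+\frac\xi{10}\le\frac34\|X\|_2\;.
\]
It follows that $\tr M_V=\|W\|_2^2\ge\xi^2/25$, and that the angle between $W$ and $X$ has
sine at most $3/4$. As $X$ takes values in $S$,
\[
\tr(P_SM_V)=\|P_SW\|_2^2\ge\frac{\langle W,X\rangle^2}{\|X\|_2^2}\ge\frac7{16}\tr M_V\;.
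\]
By accuracy, $\tr(P_S\widehat M_V)\ge\frac13\tr\widehat M_V>0$. Write the left side as
$\sum_i\mu_i\|P_Sw_i\|^2$, where $(\mu_i,w_i)$ are the eigenpairs of $\widehat M_V$ in
decreasing order. For $i>6m$ we have $\mu_i\le\tr\widehat M_V/(6m)$, and
$\sum_i\|P_Sw_i\|^2=\dim S\le m$. So these indices contribute at most
$\frac16\tr\widehat M_V$. Hence some candidate $w\in V^\perp$ has $\|P_Sw\|^2\ge1/6$.

If some basis vector $v$ of $V$ has $\|P_Yv\|^2\ge1/(4m)$, we are done. Otherwise
$\|P_VP_Y\|\le1/2$. The unit vector $P_Sw/\|P_Sw\|$ then equals $P_{V^\perp}a$ for some
$a\in Y$ with $\|a\|^2\le4/3$. Since $\langle w,a\rangle=\|P_Sw\|$, we conclude that
$\|P_Yw\|^2\ge\frac34\cdot\frac16=\frac18$.
\end{proof}

\paragraph{The Search Tree}
We fix two finite sets that depend only on $m$. The first is a sufficiently fine net
$\mathcal B$ of the unit ball of $\R^m$. The second is a set $\mathcal Q$ of invertible
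$m\times m$ matrices with the following property: whenever
$\frac1{16}I\preceq H\preceq4I$, some $Q\in\mathcal Q$ has
$\frac12I\preceq QHQ^\top\preceq2I$. Such a set exists by compactness.

A node is a pair $(\widehat U,R)$, with $\widehat U\in\R^{m\times n}$ and
$R\in\R^{m\times m}$ invertible. Its subspace $V$ is the row space of $\widehat U$. The root
is $(0,I)$. The children of $(\widehat U,R)$ are the pairs
\[
\big(\widehat U+R^{-1}b\,w^\top,\;QR\big)\;,\qquad
w\text{ a candidate for }V,\quad b\in\mathcal B,\quad Q\in\mathcal Q\;.
\]
The algorithm builds the tree to depth $\Delta=\lfloor64m^2\ln(2/\zeta)\rfloor+1$ and outputs
the subspaces of all nodes.

\begin{proof}[Proof of Proposition~\ref{prop:list}]
The number of children of a node is bounded in terms of $m$, so the tree has at most
$(BD/\xi)^{C_m}$ nodes. This gives the running time. Choose $\delta'$ so that all matrix
estimates are accurate with probability $1-\delta$, and assume that they are. This event does
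not involve $f$.

Fix $f(x)=g(Ux)$. For a node $(\widehat U,R)$, let
\[
E=U-\widehat U\;,\qquad G=EE^\top+\zeta^2I\;,\qquad H=RGR^\top\;.
\]
Call the node \emph{valid} if $\frac12I\preceq H\preceq2I$. The root is valid. We claim that a
valid node whose subspace violates~\eqref{eq:good} has a valid child whose matrix $G'$
satisfies $\det G'\le(1-\frac1{32m})\det G$.

Let $Y$ be spanned by the right singular vectors of $E$ with singular value at least $\zeta$.
For a unit vector $a\in\R^m$, the vector $U^\top a=\widehat U^\top a+E^\top a$ is within $\zeta$
of $V+Y$. So Lemma~\ref{lem:dir} gives a candidate $w$ with $\|P_Yw\|^2\ge1/(8m)$. Let
$b_*=REw$. Then $\|b_*\|\le\sqrt2$. If $s_i$ and $v_i$ are the singular values and right
singular vectors of $E$, then
\[
t:=b_*^\top H^{-1}b_*=(Ew)^\top G^{-1}(Ew)
=\sum_i\frac{s_i^2}{s_i^2+\zeta^2}\langle v_i,w\rangle^2\in\Big[\frac1{16m},\,1\Big]\;.
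\]
For the child given by $(w,b,Q)$, a direct expansion shows that
\[
RG'R^\top=H-b_*b_*^\top+(b_*-b)(b_*-b)^\top\;.
\]
At $b=b_*/2$ this matrix equals $H-\frac34b_*b_*^\top$. It then lies between $H/4$ and $H$, and
its determinant is $(1-\frac34t)\det H\le(1-\frac3{64m})\det H$. Now take $b\in\mathcal B$
closest to $b_*/2$. The pair $(H,b_*)$ ranges over a compact set that depends only on $m$. So,
for a fine enough net, $\frac1{16}I\preceq RG'R^\top\preceq4I$ and
$\det(RG'R^\top)\le(1-\frac1{32m})\det H$. A suitable $Q\in\mathcal Q$ makes the child valid.
This proves the claim.

At the root, $\det G\le2^m$. If every node violated~\eqref{eq:good}, some node at depth $\Delta$
would have $\det G\le2^me^{-\Delta/(32m)}<\zeta^{2m}$. This contradicts $G\succeq\zeta^2I$.
\end{proof}

\section{SQ Lower Bound: Proof of Theorem~\ref{thm:sq}}

We use the correlation lemma of~\cite{DKPZ21} in the following form. (Its proof bounds the
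contribution of each Hermite degree in absolute value.)

\begin{fact}[{\cite[Lemma 2.3]{DKPZ21}}]\label{fact:cor}
Let $\psi\in L^2(\N_\ell)$ be orthogonal to all polynomials of degree less than $d$. Let
$Z,Z'\in\R^{\ell\times N}$ have orthonormal rows. Then
$|\E[\psi(Zx)\psi(Z'x)]|\le\|Z(Z')^\top\|^d\,\|\psi\|_2^2$.
\end{fact}

\begin{lemma}\label{lem:pack}
Let $n$ be sufficiently large, $\ell\le2n^{1/3}$ and $N\ge n/2$. There is a set $\mathcal Z$ of
$2^{\Omega(\sqrt n)}$ matrices in $\R^{\ell\times N}$ with orthonormal rows such that
$\|Z(Z')^\top\|\le n^{-1/4}$ for all distinct $Z,Z'\in\mathcal Z$.
\end{lemma}

\begin{proof}
Draw the matrices independently and uniformly. For fixed unit vectors $a,b$, the vectors
$Z^\top a$ and $(Z')^\top b$ are independent and uniform on the sphere. Their inner product
exceeds $n^{-1/4}/2$ in absolute value with probability at most $2e^{-\sqrt n/16}$. The
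operator norm is at most twice the maximum over $a,b$ in a $1/4$-net of size $9^\ell$. A union
bound over the net and over all pairs of matrices finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sq}]
Let $f$ be an $m$-index function on $\R^{2m}$ with link $g$. By the minimality of $d$, there is
a subspace $V$ of some dimension $k\le m$ with
\[
B\,e_{d-1}(f|V)>\sigma(f|V)^2+2\eps\;.
\]
Write points of $\R^{2m}$ as $(u,z)\in V\times V^\perp$, and let $f_0(u)=\E_z[f(u,z)]$. By the
Hahn--Banach theorem in $L^1$, there is a function $\psi:\R^{2m}\to[-1,1]$ that is orthogonal to
$\cP_{d-1}(V)$ and has $\langle\psi,f\rangle=e_{d-1}(f|V)$. In particular
$\langle\psi,f_0\rangle=0$. Moreover, for almost every $u$, the function $\psi(u,\cdot)$ is
orthogonal to all polynomials of degree less than $d$.

Write $x\in\R^n$ as $(u,x')\in\R^k\times\R^{n-k}$. Take $\mathcal Z$ from Lemma~\ref{lem:pack}
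with $\ell=2m-k$ and $N=n-k$. For $Z\in\mathcal Z$, let $\psi_Z(x)=\psi(u,Zx')$ and
$f_Z(x)=f(u,Zx')$. Note that $f_Z\in\cC(\{g\})$. Let $\mathcal D_Z$ be the distribution with
$x\sim\N_n$ and
\[
y=f_0(u)+\frac B2\,s\;,\qquad s\in\{\pm1\},\quad\E[s\mid x]=\psi_Z(x)\;.
\]
Its labels lie in $[-B,B]$ because $B\ge2$. Define $\mathcal D_0$ in the same way, with $s$
uniform and independent of $x$. Under $\mathcal D_Z$, every $h\in L^2$ has loss
\begin{equation}\label{eq:lossZ}
\cL_Z(h)=\frac{B^2}4+\|h-f_0\|_2^2-B\,\langle\psi_Z,h-f_0\rangle\;.
\end{equation}
Taking $h=f_Z$ shows that $\opt<B^2/4-2\eps$.

Let $\rho=n^{-d/4}$ and $\tau=\sqrt{2\rho}$. Fact~\ref{fact:cor}, applied for each $u$, gives
$|\langle\psi_Z,\psi_{Z'}\rangle|\le\rho$ for $Z\ne Z'$. Say that a function $\varphi$
\emph{detects} $Z$ if $|\langle\varphi,\psi_Z\rangle|>\tau\|\varphi\|_2$. If $\varphi$ detects $j$
matrices, then for suitable signs
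$j^2\tau^2\le\|\sum\pm\psi_Z\|_2^2\le j+j^2\rho$. Hence $j\le1/\rho$.

For a query $q$, the expectations under $\mathcal D_Z$ and $\mathcal D_0$ differ by
$\langle\varphi_q,\psi_Z\rangle$, where
\[
\varphi_q(x)=\tfrac12\big(q(x,f_0(u)+B/2)-q(x,f_0(u)-B/2)\big)\in[-1,1]\;.
\]
Consider an algorithm that makes at most $T$ queries, all of tolerance at least $\tau$. Fix its
randomness and answer every query by its expectation under $\mathcal D_0$. Let $h$ be the output.
We may assume $h\in L^2$, since otherwise its loss is infinite. At most $(T+1)/\rho$ matrices are
detected by $h-f_0$ or by some $\varphi_q$. For every other $Z$, all answers are legal for
$\mathcal D_Z$, and~\eqref{eq:lossZ} gives
\[
\cL_Z(h)\ge\frac{B^2}4-\frac{B^2\tau^2}4\ge\frac{B^2}4-\eps>\opt+\eps\;.
\]
Thus, for a uniformly random $Z$, the algorithm succeeds with probability at most
$(T+1)n^{d/4}/|\mathcal Z|$. Since $d\le n^{1/3}$, this forces $T\ge2^{\Omega(\sqrt n)}$.
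\end{proof}

\section{Explicit Bounds on the Local Degree}

\subsection{Non-degenerate Links: Upper Bounds in Theorem~\ref{thm:struct}}

We need two classical results of Freud on approximation with the weight $e^{-t^2/2}$. They are
the Jackson--Favard inequality and the boundedness of the de la Vall\'ee Poussin means.

\begin{fact}[\cite{Fre77}; see {\cite[Sections 3 and 4]{Lub07}}]\label{fact:freud}
There is an absolute constant $C$ such that the following hold for all $k\ge1$.
\begin{enumerate}[nosep]
\item Every locally absolutely continuous $G:\R\to\R$ with $G'\in L^1(\N_1)$ satisfies
$e_k(G)\le Ck^{-1/2}\|G'\|_1$.
\item There is a linear map $J_k$ from $L^1(\N_1)$ to polynomials of degree at most $2k$ that
fixes all polynomials of degree at most $k$ and satisfies $\|J_kG\|_1\le C\|G\|_1$.
\end{enumerate}
\end{fact}

Subtracting a polynomial from $G$ improves the first part to
$e_k(G)\le Ck^{-1/2}e_{k-1}(G')$. The second part gives $\|G-J_kG\|_1\le(1+C)e_k(G)$. Hence, for
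$k\ge2$ and $r\in\{1,2\}$,
\begin{equation}\label{eq:jackson}
\|G-J_kG\|_1\le O(k^{-r/2})\,\|G^{(r)}\|_1\;.
\end{equation}
In the next two lemmas, $f(x)=g(Ux)$, $\dim V\le m$ and $\theta=\|UP_{V^\perp}\|$.

\begin{lemma}\label{lem:approx}
If $\tv_r(g)\le K$ and $d\ge4m$, then $e_d(f|V)\le C_mK\theta^rd^{-r/2}$.
\end{lemma}

\begin{proof}
The left side is continuous in $L^1$, so we may assume that $g$ is smooth. Choose orthonormal
$v_1,\dots,v_m\in V^\perp$ whose span contains the rows of $UP_{V^\perp}$. Then $f$ depends only
on $x_V$ and the coordinates $z_i=\langle v_i,x\rangle$. Since $\|Uv_i\|\le\theta$, we have
$\|\partial_{z_i}^rf\|_1\le\theta^rK$.

Let $k=\lfloor d/(2m)\rfloor$, and let $J^{(i)}$ be $J_k$ acting on the variable $z_i$. The
function $p=J^{(1)}\cdots J^{(m)}f$ lies in $\cP_d(V)$. By telescoping and~\eqref{eq:jackson},
\[
\|f-p\|_1\le\sum_{i=1}^mC^{i-1}\|f-J^{(i)}f\|_1\le C_mK\theta^rd^{-r/2}\;.\qedhere
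\]
\end{proof}

\begin{lemma}\label{lem:var}
If $g$ is $\lambda$-non-degenerate, then $\sigma(f|V)^2\ge\lambda\theta^2$. If $g$ is also
$\{\pm1\}$-valued, then $\sigma(f|V)^2\ge\lambda\theta/\pi$.
\end{lemma}

\begin{proof}
We may assume $\theta>0$. Rotate $\R^m$ so that $UP_{V^\perp}U^\top$ is diagonal, with entries
$\sin^2t_i$, where $t_i\in[0,\pi/2]$ and $\sin t_1=\theta$. Conditioning on $x_V$ acts on $g$ as
the noise operator with correlation $\cos t_i$ in coordinate $i$. Hence
\[
\sigma(f|V)^2=\sum_J\Big(1-\prod_i\cos^{2J_i}t_i\Big)\hat g(J)^2
\ge\sum_J\big(1-\cos^{2J_1}t_1\big)\hat g(J)^2\;.
\]
Non-degeneracy gives $\sum_{J:J_1\ge1}\hat g(J)^2\ge\lambda$, and the first claim follows.

Now let $g$ be Boolean. For $a\sim\N_m$ and an independent $a'\sim\N_1$, let
$a^t=(a_1\cos t+a'\sin t,a_2,\dots,a_m)$ and
\[
\nu(t)=2\Pr[g(a)\ne g(a^t)]=\sum_J\big(1-\cos^{J_1}t\big)\hat g(J)^2\;.
\]
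The function $\nu$ is nondecreasing on $[0,\pi/2]$, with $\nu(\pi/2)\ge\lambda$ and
$\nu(t_1)\le\sigma(f|V)^2$. It is subadditive, because $(a^s,a^{s+t})$ has the same law as
$(a,a^t)$. With $j=\lceil\pi/(2t_1)\rceil\le\pi/t_1\le\pi/\theta$, we obtain
\[
\lambda\le j\,\nu\big(\pi/(2j)\big)\le j\,\nu(t_1)\le\frac\pi\theta\,\sigma(f|V)^2\;.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:struct}, parts (a) and (b)]
Take $r=2$ in (a) and $r=1$ in (b). In both cases Lemma~\ref{lem:var} gives
$\theta^r\le\pi\sigma(f|V)^2/\lambda$. By Lemma~\ref{lem:approx}, for $d\ge4m$,
\[
B\,e_d(f|V)\le\frac{\pi C_mBK}{\lambda\,d^{r/2}}\,\sigma(f|V)^2\;.
\]
So~\eqref{eq:ldeg} holds for every $V$, even with $\eps=0$, once also
$d\ge(\pi C_mBK/\lambda)^{2/r}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:poly}]
An $L$-Lipschitz link has $\deg_2(g,\xi)=O(1+L^2/\xi^2)$. A Boolean link with $\tv_1(g)\le K$
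has $\deg_2(g,\xi)=O(1+K^2/\xi^4)$~\cite{KOS08}. The first statement now follows from
Theorems~\ref{thm:alg} and~\ref{thm:struct}.

For the second, a constant link is trivial. Otherwise, discard the directions on which $g$ does
not depend. This preserves the assumptions on $g$, and afterwards $\sigma(g|W)>0$ for every
hyperplane $W$. Rotations act continuously on $L^2$, so by compactness $g$ is
$\lambda$-non-degenerate for some $\lambda>0$.
\end{proof}

\subsection{Non-degenerate Links: Tightness in Theorem~\ref{thm:struct}}

As in~\cite[Section 3]{DKPZ21}, we use witnesses that oscillate on the scale $1/\sqrt d$.

\begin{lemma}\label{lem:periodic}
Let $\psi:\R\to[-1,1]$ have period $2\pi/\gamma$ and integral zero over a period. If
$\gamma^2\ge32(d+1)$, then every $G\in L^1(\N_1)$ satisfies
$e_d(G)\ge\langle G,\psi\rangle-e^{-\gamma^2/8}\|G\|_1$.
\end{lemma}

\begin{proof}
The part of $e^{\mathrm i\omega z}$ of Hermite degree at most $d$ has squared norm
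$e^{-\omega^2}\sum_{j\le d}\omega^{2j}/j!\le2^de^{-\omega^2/2}$. The Fourier series of $\psi$
involves only nonzero multiples of $\gamma$, with coefficients of modulus at most $1$. So the
part of $\psi$ of degree at most $d$ has norm at most $4\cdot2^{d/2}e^{-\gamma^2/4}$.

A best approximator $p$ of $G$ has $\|p\|_1\le2\|G\|_1$. By Fact~\ref{fact:basic},
\[
|\langle p,\psi\rangle|\le8(3\sqrt2)^de^{-\gamma^2/4}\|G\|_1\le e^{-\gamma^2/8}\|G\|_1\;.
\]
Finally, $\|G-p\|_1\ge\langle G-p,\psi\rangle$.
\end{proof}

In the next two proofs we choose a frequency $\gamma$ and set $d=\lfloor\gamma^2/32\rfloor-1\ge0$.
We then show that~\eqref{eq:ldeg} fails for $V=\{0\}$, where $\sigma^2$ is the variance. This gives
$\ldeg=\Omega(\gamma^2)$.

\begin{proof}[Proof of Theorem~\ref{thm:struct}, tightness]
For (a), let $a=12\lambda/B$, $\gamma^2=K/(2a)=BK/(24\lambda)$ and
\[
g(z)=2\sqrt\lambda\,\sin z+a\cos\gamma z\;.
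\]
Then $|g|\le1$ and $|g''|\le K$, and the variance of $g$ lies in $[\lambda,2\lambda]$. Passing to
even parts does not increase $e_d$. Lemma~\ref{lem:periodic}, with $G=\psi=\cos\gamma z$, therefore
gives $e_d(g)\ge a(\frac12-e^{-4})\ge a/3$. Thus $B\,e_d(g)\ge4\lambda>2\lambda+\eps$.

For (b), let $k=\lfloor K/2\rfloor$, $\gamma=Bk/(10\lambda)$ and $\psi(z)=\sign(\sin\gamma z)$.
Choose an odd multiple $\ell$ of $\pi/\gamma$ in $[2\lambda/k,4\lambda/k]$. This is possible because
$B\ge64$. Let
\[
I=\bigcup_{i=0}^{k-1}[2i\ell,(2i+1)\ell]\subseteq[0,1]\;,\qquad g=2\cdot\one_I-1\;.
\]
On $[0,1]$ we have $0.24\le\phi\le0.4$. Hence $\tv_1(g)\le K$, and the variance of $g$ lies in
$[\lambda,7\lambda]$. On each interval of $I$, the integral of $\psi\phi$ is an alternating sum of an
odd number of decreasing terms, starting with a positive one. It is thus at least the last term,
which is at least $0.24\pi/\gamma$. By Lemma~\ref{lem:periodic},
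\[
e_d(g)=2e_d(\one_I)\ge1.5\,k/\gamma-2e^{-\gamma^2/8}\ge k/\gamma\;.
\]
Thus $B\,e_d(g)\ge10\lambda>7\lambda+\eps$.
\end{proof}

\subsection{Halfspaces, Scaling and Cusps}

Halfspaces with arbitrary bias are not uniformly non-degenerate. Their local degree grows as
$\eps\to0$, but only logarithmically.

\begin{proposition}\label{prop:ltf}
Let $g_t(z)=\sign(z-t)$. For $B\ge64$ and $0<\eps\le1/B$, we have
\[
\max_{t\in\R}\ \ldeg(g_t;B,\eps)=\Theta\big(B^2\log(1/\eps)\big)\;.
\]
\end{proposition}

\begin{proof}
By symmetry, assume $t\ge0$, and let $p=\Pr[z>t]$. If $2Bp\le\eps$, the constant $-1$ shows that the
local degree is $0$. Otherwise $t=O(\sqrt{\log(B/\eps)})$. We apply Theorem~\ref{thm:struct}(b) with
$K=3\phi(t)$ and $\lambda=4p(1-p)\ge2p$. Since $\phi(t)/p\le t+1$, the upper bound follows.

For the lower bound, let $t=\sqrt{\ln(1/\eps)}\ge2$, $\gamma=Bt/16\ge4t$ and
$\psi(z)=\sin(\gamma(z-t))$. We have $\phi''\ge0$ on $[t,\infty)$, with integral $t\phi(t)$.
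Integrating by parts twice gives
\[
\int_t^\infty\psi\,\phi\ge\frac{\phi(t)}\gamma-\frac{t\phi(t)}{\gamma^2}\ge\frac{3\phi(t)}{4\gamma}\;.
\]
Also $p\le\phi(t)/t$ and $e^{-\gamma^2/8}\le1/(4\gamma)$. Lemma~\ref{lem:periodic}, applied to
$\one[z>t]$, yields $e_d(g_t)\ge\phi(t)/\gamma$. The variance of $g_t$ is at most $4\phi(t)/t$. So
$B\,e_d(g_t)$ exceeds the variance by at least $12\phi(t)/t>\eps$.
\end{proof}

Finally, we show that Corollary~\ref{cor:poly} fails, in the SQ model, without non-degeneracy or
without regularity. The second example also shows why Definition~\ref{def:ldeg} must include
subspaces other than $\{0\}$.

\begin{proposition}\label{prop:hard}
For every $B>0$, each of the following families has
$\sup_{g\in\cF,\,\eps>0}\ldeg(g;B,\eps)=\infty$.
\begin{enumerate}[nosep]
\item $\cF=\{a\,g_0:0<a\le1\}$, where $g_0$ is any link that is not a polynomial.
\item $\cF=\{g\}$, where $g(z)=\min(|z|^{1/2},1)$.
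\end{enumerate}
\end{proposition}

\begin{proof}
It suffices to find, for each $d$, a concept $f$ and a subspace $V$ with
$B\,e_d(f|V)>\sigma(f|V)^2$.

For the first family take $V=\{0\}$. The left side is $Ba\,e_d(g_0)$ with $e_d(g_0)>0$, and the
right side is $O(a^2)$. Any small enough $a$ works.

For the second, let $f(u,z)=g(cu+sz)$, where $c=\sqrt{1-s^2}$ and $s$ is small. Let $V$ be the
$u$-axis. Splitting the expectation at $|u|=s$ gives
\[
\sigma(f|V)^2\le\E\big[(g(cu+sz)-g(cu))^2\big]
\le\E\Big[\min\Big(s|z|,\frac{s^2z^2}{|cu|}\Big)\Big]=O\big(s^2\log(1/s)\big)\;.
\]
For $|u|\le s$, we have $s^{-1/2}f(u,z)=\min(|v+z|^{1/2},s^{-1/2})$ with $v=cu/s\in[-1,1]$. As
$s\to0$, this function of $z$ approaches $|v+z|^{1/2}$ in $L^1$, uniformly in $v$. The error $e_d$
of $|v+z|^{1/2}$ is positive and continuous in $v$. Hence $e_d(f|V)\ge c_d\,s^{3/2}$ for some
$c_d>0$ and all small $s$. Any small enough $s$ works.
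\end{proof}

\begin{thebibliography}{DFTWW15}
\small

\bibitem[Dan15]{Dan15}
A.~Daniely. A PTAS for agnostically learning halfspaces. In \emph{COLT}, 2015.

\bibitem[DFTWW15]{DFTWW15}
D.~Dachman-Soled, V.~Feldman, L.-Y.~Tan, A.~Wan, and K.~Wimmer. Approximate resilience,
monotonicity, and the complexity of agnostic learning. In \emph{SODA}, 2015.

\bibitem[DGKKS20]{DGKKS20}
I.~Diakonikolas, S.~Goel, S.~Karmalkar, A.~R.~Klivans, and M.~Soltanolkotabi. Approximation
schemes for ReLU regression. In \emph{COLT}, 2020.

\bibitem[DIKM26]{DIKM26}
I.~Diakonikolas, G.~Iakovidis, D.~M.~Kane, and M.~Ma. Gaussian partitioning for reliable learning
of multi-index models. arXiv:2611.05264.

\bibitem[DIKR25]{DIKR25}
I.~Diakonikolas, G.~Iakovidis, D.~M.~Kane, and L.~Ren. Algorithms and SQ lower bounds for robustly
learning real-valued multi-index models. arXiv:2505.21475.

\bibitem[DIKZ25]{DIKZ25}
I.~Diakonikolas, G.~Iakovidis, D.~M.~Kane, and N.~Zarifis. Robust learning of multi-index models via
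iterative subspace approximation. arXiv:2502.09525.

\bibitem[DKKTZ24]{DKKTZ24}
I.~Diakonikolas, D.~M.~Kane, V.~Kontonis, C.~Tzamos, and N.~Zarifis. Agnostically learning
multi-index models with queries. In \emph{FOCS}, 2024.

\bibitem[DKM26]{DKM26}
I.~Diakonikolas, D.~M.~Kane, and M.~Ma. Robust learning of multi-index models under logconcave
distributions via weak partial learners. arXiv:2610.41961.

\bibitem[DKPZ21]{DKPZ21}
I.~Diakonikolas, D.~M.~Kane, T.~Pittas, and N.~Zarifis. The optimality of polynomial regression for
agnostic learning under Gaussian marginals. In \emph{COLT}, 2021. arXiv:2102.04401.

\bibitem[DKR23]{DKR23}
I.~Diakonikolas, D.~M.~Kane, and L.~Ren. Near-optimal cryptographic hardness of agnostically learning
halfspaces and ReLU regression under Gaussian marginals. In \emph{ICML}, 2023.

\bibitem[DKTZ22]{DKTZ22}
I.~Diakonikolas, V.~Kontonis, C.~Tzamos, and N.~Zarifis. Learning a single neuron with adversarial
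label noise via gradient descent. In \emph{COLT}, 2022.

\bibitem[DKZ20]{DKZ20}
I.~Diakonikolas, D.~M.~Kane, and N.~Zarifis. Near-optimal SQ lower bounds for agnostically learning
halfspaces and ReLUs under Gaussian marginals. In \emph{NeurIPS}, 2020.

\bibitem[Fre77]{Fre77}
G.~Freud. On Markov--Bernstein-type inequalities and their applications.
\emph{J.\ Approx.\ Theory}, 19:22--37, 1977.

\bibitem[GGK20]{GGK20}
S.~Goel, A.~Gollakota, and A.~R.~Klivans. Statistical-query lower bounds via functional gradients.
In \emph{NeurIPS}, 2020.

\bibitem[GV25]{GV25}
A.~Guo and A.~Vijayaraghavan. Agnostic learning of arbitrary ReLU activation under Gaussian
marginals. In \emph{COLT}, 2025. arXiv:2411.14349.

\bibitem[HKRR18]{HKRR18}
\'U.~H\'ebert-Johnson, M.~P.~Kim, O.~Reingold, and G.~N.~Rothblum. Multicalibration: Calibration for
the (computationally-identifiable) masses. In \emph{ICML}, 2018.

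\bibitem[KKMS08]{KKMS08}
A.~T.~Kalai, A.~R.~Klivans, Y.~Mansour, and R.~A.~Servedio. Agnostically learning halfspaces.
\emph{SIAM J.\ Comput.}, 37(6):1777--1805, 2008.

\bibitem[KOS08]{KOS08}
A.~R.~Klivans, R.~O'Donnell, and R.~A.~Servedio. Learning geometric concepts via Gaussian surface
area. In \emph{FOCS}, 2008.

\bibitem[LRS15]{LRS15}
T.~Liang, A.~Rakhlin, and K.~Sridharan. Learning with square loss: Localization through offset
Rademacher complexity. In \emph{COLT}, 2015.

\bibitem[Lub07]{Lub07}
D.~S.~Lubinsky. A survey of weighted polynomial approximation with exponential weights.
\emph{Surveys in Approximation Theory}, 3:1--105, 2007.

\bibitem[LWY27]{LWY27}
Z.~Liu, Z.~Wang, and Y.~Yan. A proper SQ PTAS for agnostic learning of arbitrarily biased ReLUs.
arXiv:2612.46328.

\bibitem[OD14]{OD14}
R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem[TTV09]{TTV09}
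L.~Trevisan, M.~Tulsiani, and S.~Vadhan. Regularity, boosting, and efficiently simulating every
high-entropy distribution. In \emph{CCC}, 2009.

\end{thebibliography}

\end{document}
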